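# Identifiability of Multidimensional Harmonic Retrieval With Random Quantized Frequencies

Claude

*Autonomous unpublished manuscript*

*Abstract*—Almost-sure identifiability results for $N$-dimensional harmonic retrieval assume continuously distributed frequencies. We study how far this assumption can be weakened. Fix $N\ge2$, take $I$ samples per dimension, and let $I$ grow. On any product grid with at least $I/2$ levels per dimension, a uniformly random set of $(1-O(\sqrt{\log I/I}))(I/2)^N$ harmonics is identifiable with high probability, for all nonzero amplitudes and against off-grid alternatives. The same holds for independent harmonics in which each frequency coordinate, given the preceding ones, takes no value with probability above $2/I$. For this second class, examples show that neither the constant $2$ nor the order of the loss can be improved. If the amplitudes are random as well, $C_{N,\varepsilon}\,I(\log I)^{N-2}$ levels per parameter suffice to reach a fraction $1-\varepsilon$ of the equations-versus-unknowns bound $I^N/(N+1)$. Any such guarantee needs order $I$ levels, so the order is optimal in 2-D. The main tool is a rank theorem for Khatri–Rao products of Vandermonde matrices with independent, arbitrarily distributed columns.

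*Index Terms*—Frequency estimation, identifiability, Khatri–Rao product, multidimensional signal processing, quantization.

## I. INTRODUCTION

Harmonic retrieval is the problem of recovering a sum of exponentials from its samples. Its multidimensional form arises in radar, sensor arrays, and channel sounding. A basic question is how many exponentials $F$ can be determined from $M=I_1\cdots I_N$ noiseless samples.

If the frequencies are only known to be distinct along each dimension, the guaranteed number grows with $I_1+\cdots+I_N$ [2]. Jiang, Sidiropoulos, and ten Berge [1] showed that it becomes roughly $M/2^N$ when the frequency parameters have a density. Constant-envelope and multiple-snapshot refinements appear in [3], [4]. When the amplitudes also have a density and all $I_n\ge4$, Massarenti and Mella [5], building on [6], obtain every $F<\lfloor M/(N+1)\rfloor$. Little room remains in the number of harmonics.

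The distributional hypothesis has received less attention. These theorems exclude a set of measure zero, and every finite frequency grid is such a set. The Schwartz–Zippel lemma [7], applied to the determinants in [1], covers grids with $Q\gg FI$ levels per dimension when $I_n=I$. In 2-D this means $Q\gg I^3$. Results on random subdictionaries [8] require incoherence and lose a logarithmic factor. The sharp rank thresholds of [9] rely on a large symmetry group, which an arbitrary grid lacks.

We show that $I/2$ arbitrarily placed levels preserve the bound of [1] to first order, and we give matching lower bounds. We then show that random amplitudes and $O(I(\log I)^{N-2})$ levels preserve any fixed fraction $1-\varepsilon$ of the bound of [5]. On such grids, many harmonics share a frequency, which is the "common frequency mode" that [1] treats case by case. Our guarantees hold with high probability rather than with probability one, and they are intended for large arrays.

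### A. Organization

Section II collects deterministic tools. Section III treats the rank and $k$-rank of Khatri–Rao products. Section IV gives the result for arbitrary amplitudes and the lower bounds, and Section V gives the result for random amplitudes. Extensions and conclusions follow in Sections VI and VII. The longer proofs are in the Appendix.

### B. Notation and Preliminaries

Throughout, $N\ge2$, all $I_n\ge2$, and logarithms are natural. A *box* is a tuple $\mathbf J=(J_1,\dots,J_N)$ of positive integers. We write $|\mathbf J|=\prod_nJ_n$, and $\mathbf J+s$ adds $s$ to each entry. The space $\mathcal P_{\mathbf J}$ consists of the polynomials of degree less than $J_n$ in the $n$th variable. The vector $\mathbf v_{\mathbf J}(z)$ lists its monomials evaluated at $z\in\mathbb C^N$. These vectors are the columns of a Khatri–Rao product of $N$ Vandermonde matrices. The data are

$$\mathbf x=\sum_{f=1}^F c_f\,\mathbf v_{\mathbf I}(z_f),\qquad M=|\mathbf I|,\tag{1}$$

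with *generators* $z_f\in\mathbb C^N$ and amplitudes $c_f\in\mathbb C$. Terms with identical generators are merged, and terms of amplitude zero are dropped. The resulting mixture is *identifiable* if $\mathbf x$ has no other representation with as many or fewer terms. Competing generators may lie anywhere in $\mathbb C^N$.

For a finite set $Z\subset\mathbb C^N$, let $r_{\mathbf J}(Z)$ be the rank of $\{\mathbf v_{\mathbf J}(z):z\in Z\}$. We call $Z$ *independent*, or *1-independent*, on $\mathbf J$ if $r_{\mathbf J}(Z)=|Z|$. Equivalently, $\mathcal P_{\mathbf J}$ can interpolate any values on $Z$. We call $Z$ *2-independent* on $\mathbf J$ if $\mathcal P_{\mathbf J}$ can interpolate any values and first partial derivatives on $Z$. For $\mathbf J=\mathbf I$ and nonzero amplitudes, this says that the Jacobian of (1) has full column rank. Both properties pass to subsets and to larger boxes. The numbers of conditions per point are $\kappa_1=1$ and $\kappa_2=N+1$.

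For positive integers $Q_n$, a random vector is *$(Q_1,Q_2,\dots)$-spread* if the conditional law of its $n$th coordinate, given the preceding ones, has no atom of mass above $1/Q_n$. We say *$Q$-spread* when all $Q_n=Q$. We use two models.

- **(M1)** The generators are independent, and the average of their $F$ laws is $(Q_1,\dots,Q_N)$-spread. This holds, in particular, if each law is.
- **(M2)** The generators form a uniformly random $F$-element subset of $A_1\times\cdots\times A_N$, where the $A_n\subset\mathbb C$ are arbitrary sets with $|A_n|=Q_n$.

## II. DETERMINISTIC TOOLS

The first two lemmas are standard. The second is a form of the deterministic step in [1].

**Lemma 1:** Let $m\in\{1,2\}$. If $Z$ is $m$-independent on $\mathbf J$ and $y\notin Z$, then some $g\in\mathcal P_{\mathbf J+1}$ vanishes to order $m$ on $Z$ and has $g(y)=1$.

*Proof:* Choose an affine function $\ell$ that vanishes at $y$ and nowhere on $Z$. Choose $h\in\mathcal P_{\mathbf J}$ such that $h-1/\ell$ vanishes to order $m$ on $Z$. Take $g=1-\ell h$. □

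**Lemma 2:** If the distinct generators of a mixture are independent on a box $\mathbf H$ with $2H_n\le I_n$ for all $n$, then the mixture is identifiable for all nonzero amplitudes.

*Proof:* Let $Z$ be the set of generators. Let $Z'$ support a representation of the same data, with $|Z'|\le|Z|$. If $u\in\mathcal P_{\mathbf H+1}$ vanishes on $Z'$, then $\sum_fc_fu(z_f)h(z_f)=0$ for every $h\in\mathcal P_{\mathbf H}$, because $uh\in\mathcal P_{\mathbf I}$. Hence $u$ vanishes on $Z$.

In particular, $r_{\mathbf H}(Z')\ge r_{\mathbf H}(Z)=|Z|$, so $Z'$ is independent on $\mathbf H$. Lemma 1, applied to $Z'$, now gives $Z\subseteq Z'$. Thus $Z=Z'$, and independence determines the amplitudes. □

A *circuit* is a linearly dependent family whose proper subfamilies are independent. We use the following case of the Lovitz–Petrov splitting theorem.

**Theorem 1 ([10]):** Suppose that $j\ge2$ nonzero product vectors $\mathbf p_{f,1}\otimes\cdots\otimes\mathbf p_{f,L}$, $f=1,\dots,j$, form a circuit. Let $r_l$ be the rank of $\{\mathbf p_{f,l}\}_f$. Then $j\ge2+\sum_l(r_l-1)$.

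## III. RANK AND $k$-RANK OF THE KHATRI–RAO PRODUCT WITHOUT CONTINUITY

A subspace cannot contain more independent columns than its dimension. The next theorem says that it is enough to respect this constraint in expectation, with a small margin, provided that logarithmically many samples are added per dimension.

**Theorem 2:** Let $z_1,\dots,z_K$ be independent, each being either a point of $\mathbb C^N$ or absent, with arbitrary laws. Let $Z$ be the set of points that occur. Put $\nu(R)=\sum_f\Pr(z_f\in R)$ and $F=\nu(\mathbb C^N)$. Let $m\in\{1,2\}$ and $0<\varepsilon<1$. Suppose that

$$\kappa_m\,\nu\{z:\mathbf v_{\mathbf J}(z)\in U\}\le(1-\varepsilon)\dim U\tag{2}$$

for every subspace $U\subseteq\mathbb C^{|\mathbf J|}$. Then, for each integer $s\ge1$, the set $Z$ is $m$-independent on $\mathbf J+ms$ except with probability at most $2F\varepsilon^{-2}(1+\varepsilon)^{-s}$.

The proof first orders the points so that each has a fair chance of lying outside the span of the later ones. This idea comes from contention resolution in matroids [11], [12]. A concentration inequality, proved by Talagrand's induction method [13], then shows that with high probability fewer than $s$ points stand in the way. Multiplication by linear polynomials removes those points.

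Condition (2) is checked by the following lemma. Its first bound is a version of the closure bound of [14].

**Lemma 3:** Let $z$ be $(Q_1,\dots,Q_N)$-spread, with $J_n\le Q_n$ for all $n$. For every subspace $U$,

$$\Pr(\mathbf v_{\mathbf J}(z)\in U)\le\frac{\dim U}{|\mathbf J|}.\tag{3}$$

If $U$ is a proper subspace, then also

$$\Pr(\mathbf v_{\mathbf J}(z)\in U)\le\frac{\dim U}{|\mathbf J|}\sum_n\frac{J_n}{Q_n}.\tag{4}$$

**Corollary 1:** Assume (M1) or (M2). Let $m\in\{1,2\}$ and $0<\varepsilon<1$, and let $s\ge1$ be an integer with $ms<\min_nJ_n$. If

$$\kappa_mF\le(1-\varepsilon)\prod_n\min(Q_n,\,J_n-ms),$$

then the set of generators is $m$-independent on $\mathbf J$ except with probability at most $4F\varepsilon^{-2}(1+\varepsilon)^{-s}$.

*Proof:* Under (M1), inequality (3) gives (2) on the box with entries $\min(Q_n,J_n-ms)$.

For (M2), first include each grid point independently with probability $F/\prod_nQ_n$. Then $\nu/F$ is uniform, and Theorem 2 applies in the same way. The number of included points is binomial with integer mean $F$, so it is at least $F$ with probability at least $1/2$. Given this event, a random $F$-element subset of the included points has law (M2). The failure probability therefore at most doubles. □

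Section V also needs a $k$-rank bound for a Khatri–Rao product that may have more columns than rows.

**Proposition 1:** There are $\delta,C_0>0$, depending only on $N$, with the following property. Let $F\le M$ generators be independent and each $Q$-spread, where

$$\min_nI_n\ge C_0\log M,\qquad Q\ge C_0(\log M)^{N-2}\max_nI_n .$$

With probability at least $1-1/M$, every set of at most $\delta M$ distinct generators is independent on the box $\mathbf H$ given by $H_n=\lfloor I_n/2\rfloor$.

## IV. IDENTIFIABILITY FOR ARBITRARY AMPLITUDES

**Theorem 3:** Assume (M1) or (M2). Let $0<\varepsilon<1$, and let $s$ be an integer with $1\le s<\min_n\lfloor I_n/2\rfloor$. Suppose that

$$F\le(1-\varepsilon)\prod_{n=1}^N\min\bigl(Q_n,\ \lfloor I_n/2\rfloor-s\bigr).\tag{5}$$

Then, except with probability at most $4F\varepsilon^{-2}(1+\varepsilon)^{-s}$, the mixture is identifiable simultaneously for all nonzero amplitudes.

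*Proof:* Apply Corollary 1 with $m=1$ and $J_n=\lfloor I_n/2\rfloor$, and then Lemma 2. □

For example, fix $N$, let $I_n=I$ be large, and let all $Q_n\ge\lfloor I/2\rfloor$. Take $\varepsilon=\sqrt{\log I/I}$ and $s=\lceil2(N+2)\sqrt{I\log I}\,\rceil$. The failure probability is at most $4/I$, and (5) allows

$$F=\Bigl(1-O\bigl(\sqrt{\log I/I}\bigr)\Bigr)(I/2)^N.\tag{6}$$

The next result limits further improvement.

**Proposition 2:** Let $1\le k\le N-1$. Draw all generator coordinates independently. Let the $n$th coordinate be uniform on $Q_n$ values for $n\le k$, and let it have an atomless law for $n>k$.

a) If $(N-k+1)F>Q_1\cdots Q_k\,I_{k+1}\cdots I_N$, then almost surely no choice of nonzero amplitudes is identifiable.

b) Fix $N$, and let $k=N-1$, $I_n=I$, and $Q_n=\lceil I/2\rceil$. If $F\ge(1-\sqrt{\log I/I})(I/2)^N$, then the same conclusion holds with probability tending to one as $I\to\infty$.

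*Proof:* The generators are almost surely distinct. Suppose that $t$ of them share their first $k$ coordinates. Their contribution to $\mathbf x$ is determined by $I_{k+1}\cdots I_N$ polynomials in the remaining $(N-k+1)t$ parameters. If there are more parameters than polynomials, the solution set has positive dimension at the true parameters. Nearby solutions give different representations. Part a) follows by the pigeonhole principle.

For b), it suffices to consider the least admissible $F$. The generators fall independently into $B=\lceil I/2\rceil^{N-1}$ equally likely cells, with mean occupancy

$$\mu=F/B=I/2-\tfrac12\sqrt{I\log I}+O(1).$$

When $B\to\infty$ and $\mu\gg(\log B)^3$, the largest occupancy is at least $\mu+(1-o(1))\sqrt{2\mu\log B}$ with probability tending to one [15, Th. 1]. Here $\sqrt{2\mu\log B}\sim\sqrt{(N-1)I\log I}$. Some cell therefore contains $t>I/2$ generators, and the preceding argument applies. □

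*Remark 1:* These examples satisfy (M1). Part a), with $k=N-1$, shows that no guarantee for all $Q$-spread laws can exceed $Q^{N-1}I/2$. Hence reaching $(1-o(1))(I/2)^N$ requires $Q\ge(1-o(1))I/2$. Part b) shows that the loss in (6) has the optimal order for (M1). Under (M2), the same lower bound on $Q$ follows from $F\le Q^N$, but we do not claim that the order of the loss is optimal there.

## V. APPROACHING THE EQUATIONS-VERSUS-UNKNOWNS BOUND

Corollary 1 with $m=2$ already gives a local statement. For fixed $N$, $I_n=I$, and $Q_n\ge I$, the Jacobian has full column rank with high probability up to $F=(1-O(\sqrt{\log I/I}))M/(N+1)$. This does not exclude distant solutions. The next theorem excludes them under stronger assumptions.

**Theorem 4:** For every $N\ge2$ and $0<\varepsilon<1$, there is a constant $C=C(N,\varepsilon)$ with the following property. Let the vectors $(z_f,c_f)\in\mathbb C^{N+1}$, $f=1,\dots,F$, be independent and each $Q$-spread. Suppose that

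$$\min_nI_n\ge C\log M,\qquad Q\ge C(\log M)^{N-2}\max_nI_n,\qquad F\le\frac{(1-\varepsilon)M}{N+1}.$$

Then the mixture is identifiable with probability at least $1-C/M$.

The proof is at the end of the Appendix. The amplitudes may be continuous or quantized. Merging affects few terms, since the expected number of coincident pairs of generators is at most $F^2/Q^N\le F/C^N$.

*Remark 2:* Let $I_n=I$. Proposition 2a), with $k=1$, shows that a guarantee of this kind requires $Q\ge NF/I^{N-1}$. This is of order $I$ when $F$ is proportional to $M$. The requirement on $Q$ is thus optimal up to a constant in 2-D, and up to a factor $O((\log I)^{N-2})$ in general.

## VI. COMMENTS AND EXTENSIONS

### A. Prescribed Common Frequencies

Model (M1) constrains only the average law. The first coordinates of the generators may therefore be fixed in advance, provided that no value is used more than $F/Q_1$ times. For large $I\times I$ data, with random $\lfloor I/2\rfloor$-spread second coordinates, Theorem 3 permits about $I/2$ batches of $(1-o(1))I/2$ harmonics, each batch having a common first frequency. A single batch of more than $I/2$ distinct harmonics destroys identifiability.

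### B. Multiple Snapshots

Suppose that the generators are distinct and the matrix of amplitudes across snapshots has rank $F$, as in [1, Prop. 3]. The data then determine the span of the $\mathbf v_{\mathbf I}(z_f)$. If the generators are independent on $\mathbf I-1$, Lemma 1 shows that this span contains no other exponential. Corollary 1 thus gives identifiability for $F\le(1-\varepsilon)\prod_n\min(Q_n,I_n-1-s)$, where $s<\min_nI_n-1$, with the failure probability stated there.

### C. Products of Reed–Solomon Codes

For finite alphabets, the proof of Corollary 1 works over any field. Fix $N$, and consider a product of $N$ Reed–Solomon codes of length $Q\to\infty$. Let the evaluation sets be arbitrary, and let the rates tend to $R_n\in(0,1)$.

With high probability, the subcode vanishing at $(\prod_nR_n-o(1))Q^N$ random positions has dimension $o(Q^N)$. The relative minimum distance is bounded away from zero. Each further random position therefore lowers a positive dimension with probability bounded away from zero, and $o(Q^N)$ further positions reduce it to zero. Hence these codes achieve erasure capacity under block decoding, with no symmetry assumption.

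## VII. CONCLUSIONS

The continuity assumption in [1] can be replaced, at a vanishing relative cost, by about $\log_2I-1$ bits of randomness per frequency coordinate. This amount cannot be reduced. With random amplitudes and slightly finer quantization, identifiability extends to any fixed fraction of the equations-versus-unknowns bound. It remains open whether the factor $(\log M)^{N-2}$ in Theorem 4 can be removed. Robustness to noise has not been addressed.

## APPENDIX

We first prove the concentration inequality.

**Lemma 4:** Let $z_1,\dots,z_K$ and $Z$ be as in Theorem 2, without assuming (2). Independently for each $f$, with probability $\varepsilon$, draw an independent copy of $z_f$. Let $Y$ consist of $Z$ and the points so drawn. Let $\mathcal A$ be a Borel family of finite sets that is closed under taking subsets, with $\Pr(Y\in\mathcal A)>0$. Let $D$ be the least number of points whose deletion from $Z$ gives a member of $\mathcal A$. Then

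$$\mathbb E(1+\varepsilon)^D\le1/\Pr(Y\in\mathcal A).$$

*Proof:* We use induction on $K$, the case $K=0$ being trivial. Let $Y^-$ be formed from the first $K-1$ indices. Put

$$g_0=\Pr(Y^-\in\mathcal A)>0,\qquad g(w)=\Pr(Y^-\cup\{w\}\in\mathcal A)\le g_0,$$

where an absent $w$ adds nothing. Given $z_K=w$, we may keep $w$ or delete it. Apply the induction hypothesis to $\{S:S\cup\{w\}\in\mathcal A\}$ and to $\mathcal A$, respectively. This gives

$$\mathbb E\bigl[(1+\varepsilon)^D\mid z_K=w\bigr]\le\min\Bigl(\frac1{g(w)},\frac{1+\varepsilon}{g_0}\Bigr)=\frac1{g_0G(w)},$$

where $G(w)=\max(g(w)/g_0,\,1/(1+\varepsilon))$.

Let $G,G'$ be independent copies of $G(z_K)$. Since $\mathcal A$ is closed under taking subsets,

$$\frac{\Pr(Y\in\mathcal A)}{g_0}\le(1-\varepsilon)\mathbb EG+\varepsilon\,\mathbb E\min(G,G')=\mathbb EG-\frac\varepsilon2\,\mathbb E|G-G'|.$$

Since $1\le1/G\le1+\varepsilon$,

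$$\mathbb E[1/G]\,\mathbb EG=1+\frac12\,\mathbb E\Bigl[\,|G-G'|\,\Bigl|\frac1G-\frac1{G'}\Bigr|\,\Bigr]\le1+\frac\varepsilon2\,\mathbb E|G-G'|.$$

These three bounds and $\mathbb E[1/G]\ge1$ give $\mathbb E(1+\varepsilon)^D\,\Pr(Y\in\mathcal A)\le1$. □

*Proof of Theorem 2:* For a finite set $S$, let $\operatorname{cl}(S)$ be the common zero set of the polynomials in $\mathcal P_{\mathbf J}$ that vanish to order $m$ on $S$. It has the form $\{z:\mathbf v_{\mathbf J}(z)\in U\}$ with $\dim U\le\kappa_m|S|$. By (2), $\nu(\operatorname{cl}(S))\le(1-\varepsilon)|S|$.

Let $Y$ be as in Lemma 4. For a Borel set $R$, put $\varphi_R(z)=\Pr(z\notin\operatorname{cl}(Y\cap R))$. Then

$$\int_R(1-\varphi_R)\,d\nu\le\mathbb E\,\nu(\operatorname{cl}(Y\cap R))\le(1-\varepsilon)\,\mathbb E|Y\cap R|\le(1-\varepsilon^2)\nu(R).$$

Thus $\int_R\varphi_R\,d\nu\ge\varepsilon^2\nu(R)$. Define deterministic sets by

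$$R_0=\mathbb C^N,\qquad R_{t+1}=\{z\in R_t:\varphi_{R_t}(z)<\varepsilon^2/2\}.$$

The integral bound gives $\nu(R_{t+1})\le(1-\varepsilon^2/2)\nu(R_t)$. Hence $\nu$-almost every $z$ has a finite *level*, namely the $t$ for which $z\in R_t\setminus R_{t+1}$.

Condition on $z_f=z$, where $z$ has level $t$. Apply Lemma 4 to the indices other than $f$, with

$$\mathcal A=\{S:z\notin\operatorname{cl}(S\cap R_t)\}.$$

Omitting an index can only increase the probability of $\mathcal A$, so this probability is at least $\varepsilon^2/2$. Markov's inequality gives $\Pr(D\ge s)\le2\varepsilon^{-2}(1+\varepsilon)^{-s}$. Now integrate over $z$ and sum over $f$. Except with the probability in the statement, $D\le s-1$ for every point that occurs.

Assume this event, and take $z\in Z$ of level $t$. Some polynomial in $\mathcal P_{\mathbf J}$ is nonzero at $z$ and vanishes to order $m$ on $(Z\cap R_t)\setminus\{z\}$, apart from at most $s-1$ points. For each such point $y$, multiply by the $m$th power of an affine function that vanishes at $y$ but not at $z$. The result $g_z\in\mathcal P_{\mathbf J+m(s-1)}$ is nonzero at $z$. It vanishes to order $m$ at every other point of $Z$ of level at least $t$.

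If $Z$ were not $m$-independent on $\mathbf J+ms$, there would be a nontrivial relation $\sum_{z\in Z}\lambda_z=0$ on $\mathcal P_{\mathbf J+ms}$. Here $\lambda_z$ is a combination of derivatives of order less than $m$ at $z$. Choose $z$ of least level with $\lambda_z\ne0$. The relation gives $\lambda_z(g_zh)=0$ for all $h$ of total degree less than $m$. Since $g_z(z)\ne0$, this forces $\lambda_z=0$, a contradiction. □

*Proof of Lemma 3:* We use induction on the number of coordinates, starting from the trivial case of none. Write $z=(a,z')$, $\mathbf v_{\mathbf J}(z)=\mathbf v_{J_1}(a)\otimes\mathbf v'(z')$, and $M'=|\mathbf J|/J_1$. Put

$$u(a)=\dim\{\mathbf w:\mathbf v_{J_1}(a)\otimes\mathbf w\in U\}.$$

Vandermonde vectors at $J_1$ distinct points are independent. Hence the sum of $u$ over any $J_1$ distinct points is at most $\dim U$. Choose distinct $a_1,\dots,a_{J_1}$ with the largest values of $u$, and let $u_0$ be the smallest of those values. All atoms of $a$ have mass at most $1/J_1$, so

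$$\mathbb Eu(a)\le u_0+\frac1{J_1}\sum_i(u(a_i)-u_0)\le\frac{\dim U}{J_1}.$$

By induction, the conditional probability that $\mathbf v_{\mathbf J}(z)\in U$, given $a$, is at most $u(a)/M'$. This proves (3).

If $U$ is proper, fewer than $J_1$ points have $u(a)=M'$, and their number is at most $\dim U/M'$. They contribute at most $\dim U/(M'Q_1)$. By induction, the other points contribute at most $(\mathbb Eu(a)/M')\sum_{n\ge2}J_n/Q_n$. Adding the two contributions proves (4). □

*Proof of Proposition 1:* We bound the probability of a circuit on $\mathbf H$ consisting of $j\le\delta M$ distinct generators. Any $\min_nH_n$ distinct points can be separated by products of affine functions that lie in $\mathcal P_{\mathbf H}$. Hence $j>\min_nH_n$.

Put $L=\lceil32\log(M/j)\rceil$ and $J_n=\lceil H_n/L\rceil$. Choose $\delta$ so small that $L\ge4$ and $(3L)^N\le M/j$ whenever $j\le\delta M$. For large $C_0$ we have $H_n>L$, and therefore

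$$2\le J_n\le I_n/L,\qquad|\mathbf J|\ge M/(3L)^N\ge j.$$

Let $J_n'=H_n-L(J_n-1)\ge1$. The entries of $\mathbf v_{\mathbf J}(z)^{\otimes L}\otimes\mathbf v_{\mathbf J'}(z)$ are those of $\mathbf v_{\mathbf H}(z)$, with repetitions, so Theorem 1 applies to the circuit. Its rank $r$ on $\mathbf J$ is at least $2$, and thus $j\ge L(r-1)\ge Lr/2$.

Put $r_0=\lfloor2j/L\rfloor\le j/2$. Then $r_0$ of the circuit's vectors $\mathbf v_{\mathbf J}(z_f)$ span a proper subspace $U$ that contains at least $j/2$ others.

Fix the $r_0$ indices and condition on their generators. By (4), the expected number of other indices with $\mathbf v_{\mathbf J}(z_f)\in U$ is at most

$$M\cdot\frac{2j}L\cdot\frac{(3L)^N}M\cdot\frac{N\max_nI_n}{LQ}=2N3^N\,\frac{L^{N-2}\max_nI_n}{Q}\,j\le\frac j8$$

for large $C_0$. These events are independent. The probability that at least $j/2$ of them occur is therefore at most $\exp((e-1)j/8-j/2)\le e^{-j/4}$.

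Since $eL/2\le M/j$, the number of choices of the $r_0$ indices is at most

$$\Bigl(\frac{eML}{2j}\Bigr)^{2j/L}\le(M/j)^{4j/L}\le e^{j/8}.$$

The total probability is at most $\sum_{j>\min_nH_n}e^{-j/8}$, which is at most $1/M$ for large $C_0$. □

For Theorem 4, define the degree of an affine algebraic set as the sum of the degrees of its irreducible components. Degree is multiplicative under Cartesian products and does not increase under intersection with an affine subspace [16]. We also need a familiar extension of the Schwartz–Zippel lemma.

**Lemma 5:** If $\xi\in\mathbb C^d$ is $Q$-spread and $X\subseteq\mathbb C^d$ is an algebraic set of pure codimension $k$, then $\Pr(\xi\in X)\le Q^{-k}\deg X$.

*Proof:* We may take $X$ irreducible and $k\ge1$. We use induction on $d$. If the first coordinate is constant on $X$, then $\xi_1$ takes that value with probability at most $1/Q$, and $X$ has codimension $k-1$ in the corresponding hyperplane. Otherwise, every nonempty slice with fixed first coordinate has pure codimension $k$ in $\mathbb C^{d-1}$ and degree at most $\deg X$. In both cases, condition on $\xi_1$. □

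*Proof of Theorem 4:* All constants below depend only on $N$ and $\varepsilon$. Taking $C$ large also forces $M$ to be large.

*Step 1: Three likely events.* Choose $0<\eta<1/4$ with $(1-\eta)(1-2\eta)^N\ge1-\varepsilon$. Put

$$E_n=\lceil\eta I_n\rceil,\quad P_n=I_n-E_n,\quad s=\Bigl\lceil\frac{2\log M}{\log(1+\eta)}\Bigr\rceil,\quad T=\Bigl\lceil\frac{2(2/\eta)^N}{1-\eta}\Bigr\rceil.$$

For large $C$, we have $P_n-2s\ge(1-2\eta)I_n$ and $E_n-s\ge\eta I_n/2$. Except with probability $O(1/M)$, the set $Z$ of generators has the following properties.

1. It is 2-independent on $\mathbf P$.
2. Every $Z_0\subseteq Z$ satisfies $r_{\mathbf E}(Z_0)\ge|Z_0|/T$.
3. Every subset of at most $\delta M$ points is independent on $\mathbf H$.

Property 1 is Corollary 1 with $m=2$ and $\eta$ in place of $\varepsilon$. For property 2, split the indices into $T$ groups of size at most $2M/T$. By Corollary 1, each group is independent on $\mathbf E$, and some group contains a fraction $1/T$ of $Z_0$. Property 3 is Proposition 1.

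*Step 2: The form of an ambiguity.* Suppose that properties 1–3 hold and the merged mixture has a competitor. Let $Z_1$ consist of the true generators that the competitor omits. Let $Z_2$ consist of the shared generators whose amplitudes differ, and let $Z'$ consist of the competitor's new generators. Then $|Z'|\le|Z_1|$, the set $Z_0=Z_1\cup Z_2$ is nonempty, and

$$\sum_{z\in Z_0}b_z\mathbf v_{\mathbf I}(z)=\sum_{y\in Z'}c'_y\mathbf v_{\mathbf I}(y).\tag{7}$$

All $b_z$ are nonzero, and on $Z_1$ they are the true merged amplitudes. After shrinking $Z'$ and changing $c'$, we may assume that $Z'$ is independent on $\mathbf I$ and that all $c'_y\ne0$. Lemma 2 and property 3 give $|Z_0|>\delta M$.

Fix disjoint index sets $S_1,S_2$ to represent $Z_1,Z_2$. Let their sizes be $j_1,j_2$, and put $S=S_1\cup S_2$ and $j=j_1+j_2$. Fix also $j'=|Z'|\le j_1$. Let $\mathcal X$ be the set of all ordered tuples $(Z_0,b,Z',c')$ of these sizes that satisfy (7) and the following Zariski-open conditions:

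- The $j+j'$ points are distinct, and all amplitudes are nonzero.
- $Z_0$ is 2-independent on $\mathbf P$, and $r_{\mathbf E}(Z_0)\ge j/T$.
- $Z'$ is independent on $\mathbf I$.

Let $\mathcal B$ be the projection of $\mathcal X$ onto the coordinates $\xi=(Z_0,b|_{Z_1})\in\mathbb C^{Nj+j_1}$. We bound its codimension and its degree.

*Step 3: Codimension.* We use the tangent-space argument of Terracini's lemma. At a point of $\mathcal X$, let $W$ and $W'$ be the ranges of the Jacobians of the left and right sides of (7). The left Jacobian is injective, and $\dim W'\le(N+1)j'$.

If $u\in\mathcal P_{\mathbf E}$ vanishes on $Z'$, then applying (7) to $uh$ for all $h\in\mathcal P_{\mathbf P}$ shows that $u$ vanishes on $Z_0$. Therefore

$$r_{\mathbf E}(Z')\ge r_{\mathbf E}(Z_0)\ge j/T.$$

Take a general linear combination of the polynomials given by Lemma 1. This yields $g\in\mathcal P_{\mathbf P+1}$ that vanishes to order two on $Z_0$ and is nonzero throughout $Z'$. The polynomials $gu$, $u\in\mathcal P_{\mathbf E}$, lie in $\mathcal P_{\mathbf I}$. As linear functionals they annihilate $W$, and their restrictions to $W'$ have rank at least $r_{\mathbf E}(Z')$. Hence

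$$\dim(W\cap W')\le(N+1)j'-j/T.$$

The left Jacobian maps the $(Z_0,b)$ part of any tangent vector of $\mathcal X$ injectively into $W\cap W'$. Applying this at a general point of each component of $\mathcal X$ gives $\dim\mathcal B\le(N+1)j'-j/T$. Since $Nj+j_1\ge(N+1)j'$, every component of $\overline{\mathcal B}$ has codimension at least $j/T$.

*Step 4: Degree.* Let $d_k$ be the total degree of the components of $\overline{\mathcal B}$ of codimension $k$. A general affine $k$-plane $\Lambda$ meets these components in $d_k$ points. All of them belong to $\mathcal B$ and are isolated in $\Lambda\cap\mathcal B$.

Consider the fiber of $\mathcal X$ over one such point. On this fiber, $(Z',c')$ determines $b|_{Z_2}$. By Lemma 2, the extended data

$$\tilde{\mathbf x}=\sum_{y\in Z'}c'_y\mathbf v_{2\mathbf I}(y)$$

determine $(Z',c')$ up to order. If the fiber has dimension $t$, then $t\le(N+1)j$, and $t$ general affine equations in $\tilde{\mathbf x}$ cut it in a finite nonempty set. This set is invariant under reordering the $j'$ terms, so it has at least $j'!$ points. For each $t$, the same equations serve for all the finitely many fibers of that dimension.

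Parameterize $\Lambda$ affinely by $\lambda\in\mathbb C^k$. The points just found are isolated solutions of (7) and the $t$ extra equations, in the unknowns $(\lambda,b|_{Z_2},Z',c')$. Put $\sigma=\sum_nI_n$. The equations are affine in the following two kinds of coordinates:

- The monomials of degree at most $\sigma$ in $\lambda$ and at most one in $b|_{Z_2}$. They parameterize an affine Segre–Veronese variety of degree $\binom{k+j_2}k\sigma^k$.
- The entries of the $j'$ vectors $c'_y\mathbf v_{2\mathbf I}(y)$. Each vector parameterizes an open subset of a Segre–Veronese cone of degree $N!\prod_n(2I_n-1)\le\Delta$, where $\Delta=N!\,2^NM$.

Since $c'_y\ne0$, these parameterizations are isomorphisms onto their images. Isolated solutions thus give isolated points of an affine section of the product variety. There are at most $2^{k+j}\sigma^k\Delta^{j'}$ of them. Sum over $t$, divide by $j'!$, and use $j'\le j\le\Delta$ to obtain

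$$d_k\le\bigl((N+1)j+1\bigr)(2\sigma)^k(2e\Delta/j)^j.\tag{8}$$

*Step 5: Probability.* Condition on all parameters with indices outside $S$. Form the random vector $\xi$ from the generators $z_f$, $f\in S$, followed by the amplitudes

$$c_f+\sum_{h\notin S:\ z_h=z_f}c_h,\qquad f\in S_1.$$

This vector is $Q$-spread, because each $c_f$ is shifted by a function of $z_f$. An ambiguity of the type fixed in Step 2 implies $\xi\in\mathcal B$. By Lemma 5 and Step 3, this has probability at most $\sum_{k\ge j/T}d_kQ^{-k}$.

For a given $j$, there are at most $j(2eM/j)^j$ choices of $(S_1,S_2,j')$. For large $C$ we have $2\sigma/Q\le1/2$. By (8), the total probability is therefore at most

$$\sum_{j>\delta M}\Bigl[C_1\,(M/j)^2\,(2\sigma/Q)^{1/T}\Bigr]^j,$$

where $C_1$ depends only on $N$. We have $M/j<1/\delta$ and $\sigma/Q\le N/C$, so the bracket is at most $1/2$ for large $C$. The sum is then at most $2^{1-\delta M}=O(1/M)$. Adding the failure probability from Step 1 completes the proof. □
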